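\documentclass[12pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}

\title{Order parameters of the Kuramoto reservoir:\\ a proof by uniqueness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The approximation ability of the Kuramoto reservoir rests on a theorem of Chiba, Taniguchi and Sumi, which expresses the $n$-th order parameter as a real constant $c_n$ times an explicit exponential. Their proof integrates a closed formula for the steady state piece by piece. This paper gives a shorter, self-contained proof that does without the formula: the steady state is determined by data that a reflection leaves unchanged, so it is its own mirror image. The argument needs no unimodality, and it covers exactly those steady states for which the conclusion is true. As a corollary, the order parameters form a basis of $L^2$ when no $c_n$ vanishes. Furthermore, we show that this last condition holds at every supercritical coupling for Gaussian frequencies. Contrary to a separate claim of the same authors, it can fail arbitrarily close to the bifurcation point for uniform and for smooth unimodal frequency distributions.
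\end{abstract}

\section{Introduction}

In reservoir computing, an input signal drives a fixed dynamical system, and a linear readout of the state is trained to reproduce a target signal (see \cite{Jaeger}). Which targets can be reached is therefore a question about the linear span of the observables of that system.

Chiba, Taniguchi and Sumi \cite{CTS} studied this question for the infinite-dimensional Kuramoto model, whose natural observables are the order parameters $r_n$. Their main theorem \cite[Theorem 4.1]{CTS} says that a steady state of the model without input has real order parameters $c_n$, and that it gives rise to a solution of the model with input $\alpha u$ and mean frequency $\Omega$ for which
\[
r_n(\alpha u;t)=c_n e^{in(\Omega t+\alpha\int_0^t u(s)\,ds)}.
\]
The exponential comes from a rotating frame, and most of their proof concerns the reality of $c_n$. It starts from the closed formula for the steady state \cite[Lemma 4.4]{CTS} and splits $c_n$ into a locked part and a drifting part. The first is handled by one substitution. The second is handled separately for odd and even $n$, by cutting the circle in two and making further substitutions.

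We know of no other proof of this theorem, although the steady states themselves are well understood. Mirollo and Strogatz \cite[Section 4]{MS} classified them. The reality of $c_n$ can also be read off from their explicit densities, or from the explicit Fourier coefficients used by Dietert, Fernandez and G\'erard-Varet \cite{DFG}. Each of these routes computes the steady state first. The aim of this paper is to remove that computation. Our ingredients are classical: the constancy of the flux is the first step of the classification in \cite{MS}, the reflection symmetry of the model appears, for instance, in \cite{Crawford}, and the rotating frame is the one used in \cite{CTS}.

Sections \ref{sec:2} and \ref{sec:3} fix the setting. The results are the following.
\begin{itemize}
\item {\bf (Proof of the main theorem)}
The reality of all $c_n$ follows at once from an elementary uniqueness lemma (Theorem \ref{thm:main} and Lemma \ref{lem:unique}). No integral is split or evaluated, and the parity of $n$ plays no role. The basis property is then a change of variable (Corollary \ref{cor:main}).

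\item {\bf (Range of validity)}
The same proof applies to more steady states than those considered in \cite{CTS}. In fact it applies to every steady state whose order parameters are real (Remark \ref{rem:sharp}).

\item {\bf (Edge of bifurcation)}
A separate statement \cite[Theorem 4.6]{CTS} asserts that no $c_n$ vanishes just after the bifurcation. We show that this is false in the generality claimed, and we prove it for Gaussian frequencies at every coupling beyond the bifurcation (Section \ref{sec:5}). The proof of the main theorem does not depend on this part.
\end{itemize}

\section{Kuramoto model}\label{sec:2}

Let $\T=\R/2\pi\Z$, let $K>0$ be the coupling strength, and let $g_0$ be an even probability density on $\R$. A \emph{state} of the infinite-dimensional Kuramoto model \cite{Kuramoto,MS} is a measurable family $\rho_*=(\rho_*^\omega)_\omega$ of probability measures on $\T$. Here $\rho_*^\omega$ is the distribution of the phases of the oscillators with natural frequency $\omega$. Statements about $\omega$ are understood almost everywhere with respect to the frequency distribution, so we may always assume $\omega\ne0$. The order parameters and the velocity field of the state are
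\begin{equation}\label{cn}
c_n=\int_\R\int_\T e^{in\theta}\,d\rho_*^\omega(\theta)\,g_0(\omega)\,d\omega,
\qquad
v_\omega(\theta)=\omega+K\operatorname{Im}(r_*e^{-i\theta}),
\end{equation}
where $n\in\Z$ and $r_*:=c_1$. A measure $\mu$ is \emph{stationary} for $v_\omega$ if $\partial_\theta(v_\omega\mu)=0$, that is,
\begin{equation}\label{stationary}
\int_\T \phi'\,v_\omega\,d\mu=0\qquad\text{for all }\phi\in C^1(\T).
\end{equation}
The state $\rho_*$ is a \emph{steady state} if each $\rho_*^\omega$ is stationary for $v_\omega$.

The function $v_\omega$ is a nonzero constant plus a sinusoid. Hence it has no zero, or one double zero, or two simple zeros with slopes of opposite signs. In the last case we call the zero with $v_\omega'>0$ the \emph{repeller}. We put
\[
m(\omega):=\text{the mass of $\rho_*^\omega$ at the repeller of $v_\omega$},
\]
with the convention that this mass is $0$ when there is no repeller.

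\begin{rem}\label{rem:standard}
We call a steady state \emph{standard} if $r_*\ge0$ and $m\equiv0$. These are the steady states meant in \cite{CTS}. The formula given for them in \cite[Lemma 4.4]{CTS} takes $r_*\ge0$ and places all oscillators with $|\omega|<Kr_*$ at the attracting zero $\arcsin(\omega/Kr_*)$. Some such convention is unavoidable: every rotation of a steady state is a steady state, and a rotation multiplies $c_1$ by an arbitrary phase.
\end{rem}

\section{Reservoir computing with the Kuramoto model}\label{sec:3}

Let $\Omega,\alpha\in\R$, let $g(\omega)=g_0(\omega-\Omega)$, and let $u:\R\to\R$ be a continuous input. The Kuramoto reservoir of \cite{CTS} is the following system for a time-dependent state $\rho_t$:
\begin{equation}\label{reservoir}
\begin{cases}
\partial_t\rho_t^\omega+\partial_\theta(v\rho_t^\omega)=0,\\[2pt]
v(\theta,\omega,t)=\alpha u(t)+\omega+K\operatorname{Im}\bigl(r_1(\alpha u;t)e^{-i\theta}\bigr),\\[2pt]
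\displaystyle r_n(\alpha u;t)=\int_\R\int_\T e^{in\theta}\,d\rho_t^\omega(\theta)\,g(\omega)\,d\omega .
\end{cases}
\end{equation}
The first equation means that $\frac{d}{dt}\int\phi\,d\rho_t^\omega=\int\phi'v\,d\rho_t^\omega$ for all $\phi\in C^1(\T)$. For $\Omega=\alpha=0$, the time-independent solutions are the steady states of Section \ref{sec:2}.

A readout integrates a kernel $W_{\rm out}(\theta)$ against the state. For a trigonometric polynomial $W_{\rm out}(\theta)=\sum_n w_ne^{in\theta}$, the output is
\[
y(t)=\int_\R\int_\T W_{\rm out}\,d\rho_t^\omega\,g(\omega)\,d\omega=\sum_n w_n\,r_n(\alpha u;t).
\]
Such outputs approximate every target in $L^2(0,T)$ precisely when $\{r_n(\alpha u;\cdot)\}_n$ is complete in that space.

\section{Approximation ability}\label{sec:4}

We now state and prove the main theorem. Put
\[
\eta(t):=\Omega t+\alpha\int_0^t u(s)\,ds .
\]

\begin{thm}\label{thm:main}
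Let $\rho_*$ be a steady state with order parameters $c_n$.
\begin{itemize}
\item[\rm(i)] If $\rho_*$ is standard, or more generally if $r_*$ is real and $m$ is even, then $c_n\in\R$ for all $n\in\Z$.
\item[\rm(ii)] Let $\rho_t^{\omega+\Omega}$ be the image of $\rho_*^\omega$ under the rotation $\theta\mapsto\theta+\eta(t)$. Then $\rho_t$ solves \eqref{reservoir}, and
\begin{equation}\label{rn}
r_n(\alpha u;t)=c_ne^{in\eta(t)},\qquad n\in\Z,\ t\in\R.
\end{equation}
\end{itemize}
\end{thm}

\begin{rem}
Theorem \ref{thm:main} contains \cite[Theorem 4.1]{CTS}, which is the case where $\rho_*$ is standard, $g$ is unimodal and $u$ is bounded. The next statement contains \cite[Corollary 4.3]{CTS}.
\end{rem}

\begin{cor}\label{cor:main}
Suppose that $u$ is bounded and $|\alpha|\sup|u|<|\Omega|$. Then there is a unique $T>0$ with $|\eta(T)|=2\pi$, and $T=2\pi/|\Omega|+O(\alpha)$. If no $c_n$ vanishes, the family \eqref{rn} is a basis of $L^2(0,T)$. If some $c_n$ vanishes, the family is not complete.
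\end{cor}

The only fact about steady states that we need is the following.

\begin{lem}\label{lem:unique}
Two probability measures that are stationary for $v_\omega$ and have the same mass at the repeller are equal.
\end{lem}

\begin{proof}
Let $\mu$ be such a measure. A distribution on $\T$ with zero derivative is constant, so $v_\omega\mu=J\,d\theta$ for some $J\in\R$. If $v_\omega$ has no zero, then $\mu=J\,d\theta/v_\omega$, and $\mu(\T)=1$ determines $J$. If $v_\omega$ has a zero, then $1/|v_\omega|$ is not integrable, so the finiteness of $\mu$ forces $J=0$. Then $\mu$ is carried by the zeros of $v_\omega$, and whatever mass is not at the repeller lies at the one remaining zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(i) Let $\check\mu$ denote the image of a measure $\mu$ under $\theta\mapsto-\theta$. Since $r_*$ is real, $v_{-\omega}(-\theta)=-v_\omega(\theta)$. Thus the reflection carries the vector field $v_{-\omega}$ to $v_\omega$, and repeller to repeller. Consequently $\check\rho_*^{-\omega}$ is stationary for $v_\omega$ and has mass $m(-\omega)=m(\omega)$ at the repeller. By Lemma \ref{lem:unique},
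\begin{equation}\label{mirror}
\rho_*^\omega=\check\rho_*^{-\omega}.
\end{equation}
As $g_0$ is even,
\[
c_n=\int_\R\int_\T e^{-in\theta}\,d\rho_*^{-\omega}(\theta)\,g_0(\omega)\,d\omega=\overline{c_n}.
\]

(ii) The rotation multiplies $e^{in\theta}$ by $e^{in\eta}$, which gives \eqref{rn}. The case $n=1$ yields $v(\theta+\eta,\omega+\Omega,t)=\eta'+v_\omega(\theta)$. Hence, for $\phi\in C^1(\T)$,
\[
\frac{d}{dt}\int_\T\phi\,d\rho_t^{\omega+\Omega}
=\int_\T\phi'(\theta+\eta)\,\eta'\,d\rho_*^\omega
=\int_\T\phi'(\theta+\eta)\,(\eta'+v_\omega)\,d\rho_*^\omega
=\int_\T\phi'v\,d\rho_t^{\omega+\Omega},
\]
where the middle equality is \eqref{stationary}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:main}]
The function $|\eta'|$ lies between the positive constants $|\Omega|\pm|\alpha|\sup|u|$. This gives the assertions on $T$, and shows that the weight $|\eta'(t)|\,dt$ defines an equivalent norm on $L^2(0,T)$. By the substitution $s=\eta(t)$, the functions $e^{in\eta}$ form an orthogonal basis for this norm. Both conclusions now follow from \eqref{rn}.
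\end{proof}

\begin{rem}\label{rem:sharp}
Theorem \ref{thm:main} (i) cannot be extended to any further steady state. Indeed, suppose that all $c_n$ are real. Then $r_*=c_1$ is real, and we claim that $m$ is even. For $r_*=0$ there are no repellers, so let $r_*\neq0$. The repeller $q(\omega)$ exists for $|\omega|<K|r_*|$, and $q$ maps this interval homeomorphically onto the half circle $H=\{r_*\cos\theta<0\}$. The other zero lies outside $H$. By Lemma \ref{lem:unique} and its proof, the difference $\rho_*^\omega-\check\rho_*^{-\omega}$ vanishes when there is no repeller, and otherwise its restriction to $H$ is $(m(\omega)-m(-\omega))\delta_{q(\omega)}$. The average of these differences against $g_0$ is zero, because its Fourier coefficients are $c_n-\overline{c_n}$. Restricting the average to $H$ and pulling back by $q$, we get $(m(\omega)-m(-\omega))g_0(\omega)\,d\omega=0$, as claimed.
\end{rem}

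\section{Edge of bifurcation}\label{sec:5}

It remains to ask when the condition $c_n\ne0$ of Corollary \ref{cor:main} is met. In this section $g_0$ is either uniform on an interval, or continuous and strictly decreasing on $[0,\infty)$. We recall from \cite[Section 4]{MS} that for each $K>K_c:=2/(\pi g_0(0))$ there is exactly one standard steady state with $r_*>0$, the \emph{synchronous state}. In the strictly decreasing case, $r_*\to0$ as $K\downarrow K_c$. Since $c_0=1$ and $c_{-n}=c_n$, only $n\ge1$ matters.

According to \cite[Theorem 4.6]{CTS}, if $g_0$ is uniform, or unimodal and $C^2$ with $g_0''(0)<0$, then no $c_n$ vanishes for $K$ in some interval $(K_c,K_c+\varepsilon)$. Part (i) below proves more than this for the Gaussian density. Parts (ii) and (iii) give a counterexample in each of the two cases, and so, by Corollary \ref{cor:main}, also to \cite[Corollary 4.7]{CTS}.

\begin{thm}\label{thm:edge}
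Let $c_n$ be the order parameters of the synchronous state at $K>K_c$.
\begin{itemize}
\item[\rm(i)] If $g_0$ is Gaussian with variance $\sigma^2$, then for all $K>K_c$ and $n\ge1$,
\begin{equation}\label{gauss}
c_n=\frac{Kr_*}{K_c}\,e^{-\kappa}\Bigl(I_{\frac{n-1}2}(\kappa)+I_{\frac{n+1}2}(\kappa)\Bigr)>0,
\qquad \kappa=\Bigl(\frac{Kr_*}{2\sigma}\Bigr)^2,
\end{equation}
where $I_\nu$ is the modified Bessel function of the first kind.
\item[\rm(ii)] If $g_0$ is uniform, then the set of $K$ at which some $c_n$ vanishes is countable and dense in $(K_c,\infty)$.
\item[\rm(iii)] If $g_0$ is smooth, strictly decreasing on $[0,\infty)$, and equal to $A-B\omega^2$ near $0$ with $A,B>0$, then for all $K$ close enough to $K_c$ we have $c_n=0$ for every odd $n\ge5$.
\end{itemize}
\end{thm}

Together with Corollary \ref{cor:main}, this gives the following.

\begin{cor}
Let $u$, $\alpha$, $\Omega$ and $T$ be as in Corollary \ref{cor:main}, and let $\rho_*$ be the synchronous state. The family \eqref{rn} is a basis of $L^2(0,T)$ for every $K>K_c$ if $g$ is Gaussian, and for all but countably many $K>K_c$ if $g$ is uniform.
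\end{cor}

All three parts of Theorem \ref{thm:edge} come from one formula. It reflects the known fact that the Fourier coefficients of $\rho_*^\omega$ form a geometric sequence (see \cite{OA,DFG}).

\begin{lem}\label{lem:formula}
Put $a=Kr_*$. For the synchronous state and $n\ge1$,
\begin{equation}\label{formula}
\frac{c_n}{2a}=\int_0^{\pi/2}\cos n\theta\,\cos\theta\;g_0(a\sin\theta)\,d\theta
+\cos\frac{n\pi}2\int_0^\infty e^{-ns}\sinh s\;g_0(a\cosh s)\,ds .
\end{equation}
\end{lem}

\begin{proof}
Let $z_n(\omega)=\int e^{in\theta}\,d\rho_*^\omega$. By \eqref{mirror}, $c_n=2\int_0^\infty\operatorname{Re}z_n(\omega)\,g_0(\omega)\,d\omega$. If $\omega=a\sin\theta$ with $0<\theta<\pi/2$, then $\rho_*^\omega=\delta_\theta$ by Lemma \ref{lem:unique}, so $z_n=e^{in\theta}$. If $\omega=a\cosh s$ with $s>0$, then \eqref{stationary} with $\phi=e^{in\theta}$ reads
\[
z_{n+1}-2i\cosh s\;z_n-z_{n-1}=0,\qquad n\ge1.
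\]
The characteristic roots are $ie^{\pm s}$. Since $z_0=1$ and $|z_n|\le1$, we get $z_n=(ie^{-s})^n$. These two substitutions give \eqref{formula}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:edge}]
(i) Let $\kappa>0$ and $\nu\ge0$. The power series of $I_\nu(\kappa)$ has positive terms \cite[10.25.2]{DLMF}, and Schl\"afli's integral \cite[10.32.4]{DLMF} states that
\[
\frac\pi2 I_\nu(\kappa)=\int_0^{\pi/2}e^{\kappa\cos2\theta}\cos2\nu\theta\,d\theta-\sin\nu\pi\int_0^\infty e^{-\kappa\cosh2s-2\nu s}\,ds .
\]
For $\kappa=a^2/4\sigma^2$ we have
\[
g_0(a\sin\theta)=g_0(0)e^{-\kappa}e^{\kappa\cos2\theta},\qquad
g_0(a\cosh s)=g_0(0)e^{-\kappa}e^{-\kappa\cosh2s}.
\]
Moreover, with sums over the two values $\nu=(n\pm1)/2$,
\[
2\cos n\theta\cos\theta=\sum_\nu\cos2\nu\theta,\qquad
2\cos\frac{n\pi}2\,e^{-ns}\sinh s=-\sum_\nu e^{-2\nu s}\sin\nu\pi .
\]
Thus \eqref{formula} becomes $c_n=\frac\pi2\,a\,g_0(0)e^{-\kappa}\sum_\nu I_\nu(\kappa)$, which is \eqref{gauss}.

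(ii) Let $g_0=1/(2L)$ on $[-L,L]$, so that $K_c=4L/\pi$. If $a\le L$, then \eqref{formula} with $n=1$ gives $r_*=\pi a/(4L)$, that is, $K=K_c$. Hence $a>L$, and we write $L=a\sin\beta$ with $0<\beta<\pi/2$. Then
\[
c_n=\frac aL\,F_n(\beta),\qquad F_n(\beta):=\int_0^\beta\cos n\theta\cos\theta\,d\theta .
\]
The case $n=1$ gives $K=L/F_1(\beta)$, so $\beta\mapsto K$ is a homeomorphism from $(0,\pi/2)$ onto $(K_c,\infty)$. For $n\ge2$,
\[
(n^2-1)F_n(\beta)=n\sin n\beta\cos\beta-\cos n\beta\sin\beta .
\]
This nonzero trigonometric polynomial has finitely many zeros in $(0,\pi/2)$, which proves countability. Its sign at a point $\beta=k\pi/n\in(0,\pi/2)$ is $(-1)^{k+1}$. For large $n$, a given open subinterval of $(0,\pi/2)$ contains two consecutive such points, and hence a zero of $F_n$. This proves density.

(iii) For $K$ close to $K_c$ the number $a$ is small, so
\[
\cos\theta\;g_0(a\sin\theta)=\cos\theta\,(A-Ba^2\sin^2\theta)
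\]
is a linear combination of $\cos\theta$ and $\cos3\theta$. For odd $n\ge5$, both functions are orthogonal to $\cos n\theta$ on $(0,\pi/2)$, and $\cos(n\pi/2)=0$. Both terms of \eqref{formula} therefore vanish.
\end{proof}

\end{document}
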